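# Sparse subspace tracking with linear memory needs quadratically many observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider one-pass estimation of a $k$-sparse leading eigenvector in the $n$-dimensional Gaussian spike model, for $\log^7 n\le k\le\sqrt n$ and signal strength $1/n\le\lambda=O(1)$. Without resource constraints, about $k/\lambda^2$ observations suffice. We prove that every algorithm with $B$ bits of memory needs, up to logarithmic factors, at least $(k^2/\lambda^2)\min(1,n/B)$ observations to reach a non-vanishing correlation with the eigenvector. For trackers with nearly linear memory, the conjectured $k^2$ barrier of sparse PCA therefore holds with no complexity assumption and no limit on running time. A second lower bound and a matching algorithm determine, up to logarithmic factors, the trade-off between memory, sample size and accuracy for $k\log n\lesssim B\le n\,\mathrm{polylog}\,n$ and target risks between $1/n$ and a small constant.

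## 1 Introduction

A subspace tracker is useful because it keeps very little of its input. To follow a subspace of fixed dimension in $\mathbb R^n$, PAST [1] and its relatives store $O(n)$ numbers. Belomestny and Krymova [2] sought a tracker that also exploits sparsity and so works from few observations. Their method, SCPAST, is an online form of the thresholded iteration of Ma [3]. For a $k$-sparse eigenvector and a fixed signal strength, its stated guarantee begins at a sample size of order $k\log n$, which is the statistical limit [4, 5]. The recursion they analyse, however, uses the full $n\times n$ empirical covariance matrix. This leaves open whether small memory and small sample size can be had together.

Known polynomial-time methods, starting with diagonal thresholding [6], need about $k^2$ observations when $k\le\sqrt n$. The evidence that this is necessary rests on the planted clique conjecture [7, 8] or on restricted classes of procedures such as low-degree polynomials [9]. It does not apply to a tracker with unlimited computing power. Sparse algorithms with linear memory are studied in [10, 11].

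Memory lower bounds are known for parity learning [12], sparse means [13], tensor PCA [14] and the detection of a weakly correlated pair of coordinates [15, 16]. See also [17], of which we have seen only an excerpt concerning a dense direction. The closest result is due to Garg, Hastings, Pabbaraju and Sharan [18]. For detecting a sparse spike with $B$ bits, $t$ observations and $p$ passes, they prove $Bt\gtrsim n^{0.99}/(pk)$. This imposes no restriction once $B\ge n$.

Our main result is that one-pass estimation requires $t\gtrsim k^2\min(1,n/B)$, up to logarithms. To our knowledge this is the first proof of the $k^2$ barrier for all linear-memory algorithms. We also show that about $k+n/k$ bits already suffice at that sample size. Increasing the memory from there to $n\,\mathrm{polylog}\,n$ saves only logarithmic factors in the time needed to find the subspace.

The proof compares two supports that differ in one coordinate. We couple the two data distributions by moving mainly the *other* coordinates, along the eigenvector. A message of $B$ bits is sensitive to only $O(B)$ directions, and a tracker that does not yet know the eigenvector cannot concentrate this sensitivity on it. A stopping argument removes the apparent circularity. Two ingredients are borrowed: the trace bound for the Fisher information of a quantized observation [19], and the composition of likelihood ratios used in differential privacy [20].

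Section 2 defines the model. Section 3 states the lower bounds, and Section 4 gives the matching algorithm. Section 5 deduces the theorems from six lemmas, which are proved in the appendices.

## 2 Main setup

We observe
$$x(u)=\sqrt\lambda\,\eta(u)\,v+\xi(u),\qquad u=1,\dots,t,\tag{1}$$
where $\eta(u)\sim\mathcal N(0,1)$ and $\xi(u)\sim\mathcal N(0,I_n)$ are all independent. The unit vector $v$ has at most $k$ nonzero entries. The error of a unit vector $\hat v$ is
$$l(\hat v,v)=\|\hat v\hat v^\top-vv^\top\|^2=1-\langle\hat v,v\rangle^2 .$$
Here $\|\cdot\|$ is the spectral norm, and $|\cdot|$ will denote the Euclidean or Frobenius norm.

A *tracker with $B\ge1$ bits* has states $s_u\in\{0,1\}^B$ and takes the form
$$s_0=\Phi_0(\zeta),\qquad s_u=\Phi_u(s_{u-1},x(u),\zeta),\qquad \hat v=\Psi(s_t,\zeta).$$
The maps are arbitrary measurable functions and may depend on $n,k,\lambda,t$. The random seed $\zeta$ is independent of the data and is not charged to the memory. The minimax risk is
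$$\mathcal R(t,B)=\inf_{\text{trackers}}\ \sup_v\ \mathbf E\,l(\hat v,v).$$

Put $L=\log n$ and fix $\lambda_0\ge1$. **Throughout the paper we assume**
$$L^7\le k\le\sqrt n,\qquad n^{-1}\le\lambda\le\lambda_0,\qquad t\le n^5,\qquad n\ge n_0(\lambda_0).\tag{2}$$
The positive constants $c,C$ depend only on $\lambda_0$ and may change from line to line. For $S\subset\{1,\dots,n\}$ we write $v_S=k^{-1/2}\mathbf 1_S$, also when $S$ has $k-1$ elements.

## 3 Trackers with bounded memory

### 3.1 Finding the subspace

**Theorem 1.** *Assume (2), and let $v=v_S$ for a uniformly random $k$-element set $S$. If*
$$t\le\frac{c\,k^2}{\lambda^2L^8}\,\min\Big(1,\frac nB\Big),\tag{3}$$
*then every tracker with $B$ bits satisfies $\mathbf E\langle\hat v,v\rangle^2\le C/L$. In particular, $\mathcal R(t,B)\ge1-C/L$.*

**Remark 1.** For $0<r<2$, the vector $v_S$ lies in the weak-$l_r$ ball of radius $k^{1/r-1/2}$. For this ball and fixed $\lambda$, the bound stated in [2, Theorem 2] becomes small at $t$ of order $kL$. When $k$ is a power of $n$, Theorem 1 shows that no tracker with $n\,\mathrm{polylog}\,n$ bits has such a guarantee.

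**Remark 2.** The same bound holds for subspaces of dimension $d$ in $\mathbb R^{n+d-1}$. Use the seed to append $d-1$ coordinates, each carrying its own spike. The estimated subspace contains a unit vector $\hat v$ that vanishes on these coordinates, and its squared spectral error is at least $1-\langle\hat v,v\rangle^2$.

The theorem also bounds the delay after a change of the subspace. If $S$ is redrawn independently at a given time, the state at that time can be treated as part of the seed.

### 3.2 Accuracy

The second bound is the analogue for (1) of the trade-off for sparse means in [13]. We include a short proof.

**Theorem 2.** *Under (2),*
$$\mathcal R(t,B)\ge c\,\min\Big\{1,\ \frac{k\,(1+n/B)}{\lambda^2\,t\,L^2}\Big\}.$$

## 4 A scanning tracker

### 4.1 Initialization and main steps

The algorithm combines diagonal screening [6] with truncated power steps [21], applied to random sets of coordinates. Let $B\ge CkL$. We use $D=\min(n,\lfloor cB/L\rfloor)\ge k$ counters of $O(L)$ bits each.

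A *scan of a set $A$ with a unit vector $f$ and length $N$* divides $A$ into $\lceil\mathrm{card}(A)/D\rceil$ groups of at most $D$ coordinates. For each group in turn, it uses $N$ new observations to compute
$$y_i=\frac1N\sum_u x_i(u)\langle f,x(u)\rangle-f_i .\tag{4}$$
Only a prescribed number, at most $k$, of the entries with the largest $|y_i|$ are retained.

For each $p=1,2,4,\dots$ not exceeding $k$, and each $\nu=1,2,4,\dots,p$, put $N_\nu=\lceil CL^3p^2/(\lambda^2\nu)\rceil$. Let $A_\nu$ contain each coordinate independently with probability $\min(1,CL\nu/p)$. These sets are part of the seed. The initialization performs three steps for each $p$.

1. *Screening.* Scan $A_1$ with length $N_1$, using $y_i=N_1^{-1}\sum_u x_i(u)^2-1$ in place of (4). Let $f$ be the coordinate vector of the largest $|y_i|$.
2. *Doubling.* For $\nu=1,2,\dots,p/2$ (powers of two), scan $A_\nu$ with the current $f$ and length $N_\nu$. Retain $2\nu$ entries, and replace $f$ by the normalized vector of their signs.
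3. *Validation.* Average $\langle f,x(u)\rangle^2$ over $\lceil CL^3/\lambda^2\rceil$ new observations. Keep $f$ if this is the largest average so far.

Finally, scan all coordinates with the best $f$ and length $\lfloor t/(2\lceil n/D\rceil)\rfloor$. Retain $k$ entries and normalize them to obtain $\hat v$. If the initialization would use more than $t/2$ observations, the output is arbitrary.

### 4.2 Convergence of the scanning tracker

**Theorem 3.** *Assume (2), $B\ge CkL$ and $t\ge CL^7(k^2+kn/B)/\lambda^2$. The scanning tracker uses at most $B$ bits, runs in polynomial time and satisfies*
$$\sup_v\mathbf E\,l(\hat v,v)\le CL^3\,\frac{k\,(1+n/B)}{\lambda^2t}.$$

Theorems 1–3 combine as follows.

**Corollary.** *Let $n,k,\lambda$ satisfy (2). Let $CkL\le B\le nL^a$ with $a\ge0$, and let $n^{-1}\le\varepsilon\le c$. The least $t$ with $\mathcal R(t,B)\le\varepsilon$ lies between $cL^{-8-a}\,t_*$ and $CL^7t_*$, where*
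$$t_*=\frac1{\lambda^2}\Big(k^2+\frac{k\,(1+n/B)}{\varepsilon}\Big).$$

**Remark 3.** Ignore logarithms and take $B=n$. The optimal risk stays near $1$ until $t\approx k^2/\lambda^2$. It then drops to about $1/k$ and follows the unconstrained rate $k/(\lambda^2t)$.

For fixed $\lambda$, Theorem 1 is also sharp at $B\approx nk$, where one can store about $k$ rounded observations and search over supports [4]. We do not claim that it is sharp for $n\ll B\ll nk$.

## 5 Outline of the proofs

We call a quantity *negligible* if it is at most $Ce^{-cL^2}$. It stays negligible when multiplied by a fixed power of $n$. For discrete laws we write $h^2(p,p')=\sum_s(\sqrt{p_s}-\sqrt{p'_s})^2$, a jointly convex function. Both lower bounds average over a prior, so in their proofs we fix the seed.

The first lemma measures how a short message reacts to a shift of its input.

**Lemma 1.** *Let $\varphi$ be a measurable map from a Euclidean space to $\{0,1\}^B$. Let $K(y)$ be the law of $\varphi(y+Z)$, where $Z\sim\mathcal N(0,I/2)$. There are matrices $J(y)\succeq0$ with $\|J(y)\|\le4$ and $\operatorname{tr}J(y)\le8B$ such that, for $|\Delta|\le1$,*
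$$h^2\big(K(y),K(y+\Delta)\big)\le\langle\Delta,J(y)\Delta\rangle+Ce^{-c/|\Delta|^2}.$$

### 5.1 Bound for finding the subspace

We may assume $B\ge n$. Put
$$b=\lfloor k/L^4\rfloor\ge L^2,\qquad m=\lceil t/b\rceil .$$
Divide the stream into blocks $X_1,\dots,X_m\in\mathbb R^{n\times b}$, padding the last with observations that are ignored. Let $M_j$ be the state after block $j$, and let $\Pi_j=(M_1,\dots,M_j)$. Given $\Pi_{j-1}$, the message $M_j$ is a fixed $B$-bit function of $X_j$.

Below, $S$ always has $k$ elements and $S'$ has $k-1$. The symbols $\mathbf P_S,\mathbf E_S$ refer to (1) with $v=v_S$, and likewise for $S'$. We split a block as $X=Y+Z$. The entries of $Z$ are independent $\mathcal N(0,1/2)$. The matrix $Y$ is independent of $Z$ and has independent $\mathcal N(0,I/2+\lambda vv^\top)$ columns.

A single block says little about a single coordinate.

**Lemma 2.** *Let $i\in S$ and $S'=S\setminus i$. Let $\Lambda=d\mathbf P_S/d\mathbf P_{S'}$ be the likelihood ratio of one block $X$, or that of $Y$. For $|\theta|\le L^3$,*
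$$\mathbf E_{S'}\Lambda^\theta\le\exp\{C(1+\theta^2)L^{-4}\}.$$
*The event $|\log\Lambda|>1/(2L)$ has negligible probability under both laws.*

Consequently, for every function with $0\le F(Y)\le n^2$,
$$\mathbf E_SF\le2\,\mathbf E_{S\setminus i}F+\text{negligible},\qquad \mathbf E_{S\setminus i}F\le2\,\mathbf E_SF+\text{negligible}.\tag{5}$$

Define
$$\rho_j(S,i)=\frac{\mathbf P_S(\Pi_j)}{\mathbf P_{S\setminus i}(\Pi_j)} .$$
Let $h_j^2(S,i)$ be the value of $h^2$ between the conditional laws of $M_j$ given $\Pi_{j-1}$ under $\mathbf P_S$ and $\mathbf P_{S\setminus i}$. It is a function of $\Pi_{j-1}$.

**Lemma 3.** *For every $S$ and $i\in S$,*
$$\mathbf P_S\Big(\exists j\le m:\ \rho_j(S,i)>e^3\ \text{ and }\ \sum_{u\le j}h_u^2(S,i)\le L^{-2}\Big)\le Cn^{-3}.$$

The next lemma is the central estimate. It bounds the distance for a pair $(S,i)$ by quantities that are controlled on average over the deleted coordinate.

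**Lemma 4.** *Let $\varphi:\mathbb R^{n\times b}\to\{0,1\}^B$ be measurable, with $B\ge n$. Let $h^2(S,i)$ be the value of $h^2$ between the laws of $\varphi(X)$ under $\mathbf P_S$ and $\mathbf P_{S\setminus i}$. There are nonnegative numbers $q(S')$, $w(S',i)$, $z(S',i)$ such that, for every $S'$,*
$$\sum_{i=1}^n w(S',i)\le\frac{CB}k,\qquad \sum_{i=1}^n z(S',i)\le Cb\,q(S'),\tag{6}$$
*and, for every $S$ and $i\in S$,*
$$q(S\setminus i)\le\sum_{i'\in S}w(S\setminus i',i'),\tag{7}$$
$$h^2(S,i)\le\frac{C\lambda^2}k\Big[L\,q(S\setminus i)+z(S\setminus i,i)+1\Big].\tag{8}$$

**Proof of Theorem 1.** Let $\mathbf P,\mathbf E$ refer to a uniform $S$ with data drawn from $\mathbf P_S$. Let $\mathbf E'$ refer to a uniform $S'$ with data drawn from $\mathbf P_{S'}$. Define the decreasing events
$$G_j=\{\rho_u(S,i)\le e^3\ \text{for all } i\in S,\ u\le j\},$$
where $G_0$ is the whole space. For every nonnegative function $F$,
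$$\mathbf E\Big[\mathbf 1_{G_j}\sum_{i\in S}F(\Pi_j,S\setminus i,i)\Big]\le\frac{Ck}n\,\mathbf E'\sum_{i=1}^nF(\Pi_j,S',i).\tag{9}$$
Indeed, on $G_j$ we may replace $\mathbf P_S(\Pi_j)$ by $e^3\mathbf P_{S\setminus i}(\Pi_j)$. We then sum over the pairs $(S\setminus i,i)$ and use $\binom n{k-1}/\binom nk\le2k/n$.

We show that $\mathbf P(G_m)\ge1-C/L$. If $m=1$, Lemma 2 with $\theta=2$ and data processing give $h_1^2(S,i)\le CL^{-4}$. Lemma 3 and a union bound over $i\in S$ then prove the claim.

Let $m\ge2$, so that $m\le2t/b$. Apply Lemma 4 to the map producing $M_j$. This gives $q_j,w_j,z_j$, which are functions of $\Pi_{j-1}$. Put $U=LmB/n$ and
$$W=\sum_{j=1}^m\mathbf 1_{G_{j-1}}\sum_{i\in S}w_j(S\setminus i,i),$$
$$W'=\sum_{j=1}^m\mathbf 1_{G_{j-1}}\sum_{i\in S}z_j(S\setminus i,i)\,\mathbf 1\Big\{\sum_{u\le j}q_u(S\setminus i)\le U\Big\}.$$
By (6) and by (9) at time $j-1$, we have $\mathbf EW\le CmB/n=CU/L$. In the same way,
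$$\mathbf EW'\le\frac{Ckb}n\,\mathbf E'\sum_{j=1}^mq_j(S')\,\mathbf 1\Big\{\sum_{u\le j}q_u(S')\le U\Big\}\le\frac{Ckb}n\,U\le\frac{CU}{L^4}.$$
Hence the event $\mathcal A=\{W\le U,\ W'\le U\}$ has probability at least $1-C/L$.

Suppose that $\mathcal A\cap G_{j-1}$ occurs. By (7), $\sum_{u\le j}q_u(S\setminus i)\le W\le U$ for every $i\in S$. Thus all indicators in the first $j$ terms of $W'$ equal one, and $\sum_{u\le j}z_u(S\setminus i,i)\le U$. Now (8) gives, for every $i\in S$,
$$\sum_{u\le j}h_u^2(S,i)\le\frac{C\lambda^2}k\,(LU+U+m)\le\frac{CL^6\lambda^2\,tB}{nk^2}\le L^{-2},$$
provided the constant in (3) is small enough.

If $\mathcal A$ occurs and $G_m$ fails, apply this at the first $j$ for which $G_j$ fails. The event of Lemma 3 then occurs for some $i\in S$. Therefore
$$\mathbf P(G_m^c)\le C/L+Ckn^{-3}\le C/L .$$

Finally, $\hat v$ is a function of $\Pi_m$, and $\langle\hat v,v_S\rangle^2\le\sum_{i\in S}\hat v_i^2$. Taking $F=\hat v_i^2$ in (9) yields
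$$\mathbf E\langle\hat v,v_S\rangle^2\le Ck/n+\mathbf P(G_m^c)\le C/L.\qquad\square$$

### 5.2 Bound for the accuracy

We use a weak form of the chain rule for the Hellinger distance (compare [22]).

**Lemma 5.** *Let $P,P'$ be equivalent laws of a finite sequence of messages. Let $h_j^2$ be the value of $h^2$ between their $j$-th conditional laws. For $0<\kappa<1$,*
$$\mathrm{TV}(P,P')\le2\sqrt\kappa+\kappa^{-1}\,\mathbf E_{P'}\sum_jh_j^2 .$$

**Proof of Theorem 2.** For a small constant $c_1$, put
$$\delta^2=\min\Big\{\frac1{2k},\ \frac{c_1(1+n/B)}{\lambda^2L^2t}\Big\}.$$
Let $A$ be a uniform $(k-1)$-element subset of $\{2,\dots,n\}$, and let
$$v=\sqrt{1-(k-1)\delta^2}\,e_1+\delta\mathbf 1_A .$$
Choose $i\in A$ uniformly and put $v'=v-\delta e_i$. Given $v'$, the index $i$ is uniform on at least $n/2$ values.

Use blocks of length one, split as $Y+Z$ as before. The coordinates of $Y$ other than $i$ have the same law under $v$ and $v'$. Under $v$, the conditional law of $Y_i$ given the others is Gaussian, with mean $\lambda\delta\langle v',Y\rangle/(1/2+\lambda|v'|^2)$ and variance $1/2+O(\lambda\delta^2)$. Hence a shift
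$$\Delta=e_i\Big[\frac{\lambda\delta\langle v',Y\rangle}{1/2+\lambda|v'|^2}+O(\lambda\delta^2)\,Y_i\Big]$$
carries the law of $Y$ under $v'$ to its law under $v$. Outside an event of negligible probability, $|\Delta|\le C\lambda\delta L\le CL^{-5/2}$. Lemma 1 and convexity give, conditionally on the earlier messages,
$$h_j^2\le C\lambda^2\delta^2L^2\,\mathbf E_{v'}J_{ii}(Y)+\text{negligible}.$$

We have $\operatorname{tr}J\le\min(8B,4n)$, and the law of the data under $v'$ does not depend on $i$. So the average over $i$ of $\mathbf E_{v'}\sum_jh_j^2$ is at most $Cc_1$ plus a negligible term. Take $\kappa=10^{-3}$ in Lemma 5 and $c_1$ small. The laws of the messages under $v$ and $v'$ then have average total variation distance at most $1/8$.

Let $\hat A$ index the $k-1$ largest values of $|\hat v_2|,\dots,|\hat v_n|$. With data drawn under $v'$, the event $i\in\hat A$ has probability at most $2k/n$. With data drawn under $v$, its probability is therefore at most $1/4$. Thus $\mathbf E\,\mathrm{card}(A\setminus\hat A)\ge3(k-1)/4$.

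Pair the elements of $A\setminus\hat A$ with those of $\hat A\setminus A$. Each pair contributes at least $\delta^2/2$ to $|\hat v\pm v|^2$, for either sign. Since $l(\hat v,v)\ge\frac12\min_\pm|\hat v\pm v|^2$, the risk is at least $ck\delta^2$. $\square$

### 5.3 Bound for the scanning tracker

**Lemma 6.** *With probability at least $1-n^{-10}$, the initialization uses at most $CL^7(k^2+kn/B)/\lambda^2$ observations and returns $f$ with $\langle f,v\rangle^2\ge1/(8L)$.*

**Proof of Theorem 3.** On the event of Lemma 6, the initialization uses at most $t/2$ observations. The last scan has length $N\ge ctD/n\ge L$. Put $\beta=\lambda\langle f,v\rangle$. By (B2) in Appendix B, with probability at least $1-n^{-10}$,
$$|y_i-\beta v_i|\le\epsilon:=C\sqrt{L/N}\quad\text{for all } i .$$
A discarded support coordinate has been displaced by a coordinate outside the support, so it satisfies $|\beta v_i|\le2\epsilon$. The retained vector $\hat y$ therefore obeys $|\hat y-\beta v|^2\le8k\epsilon^2$, and
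$$l(\hat v,v)\le\frac{8k\epsilon^2}{\beta^2}\le\frac{CL^2kn}{\lambda^2Dt}\le CL^3\,\frac{k(1+n/B)}{\lambda^2t}.$$
The failure probabilities are smaller than this bound, because $t\le n^5$.

The algorithm stores $O(D+k)$ indices and sums. Clip every summand at $\pm n$ and round it to a multiple of $n^{-20}$. Clipping occurs with negligible probability, and the rounding error is absorbed in (B2). Each stored number then takes $O(L)$ bits. $\square$

## Conclusions

In the range (2), a one-pass tracker with nearly linear memory needs about $k^2/\lambda^2$ observations to find a sparse subspace, however much it computes. Beyond that point, and for $B\ge CkL$, its best risk is $\min\{1,k(1+n/B)/(\lambda^2t)\}$ up to logarithms. The exact trade-off for $n\ll B\ll nk$ remains open. Our lower bounds concern estimation in one pass, and we have not proved their analogues for detection or for several passes.

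## Appendix A. Proofs of Lemmas

### Proof of Lemma 1

Write $Z=(Z'+Z'')/2$ with independent standard Gaussian vectors $Z',Z''$. Put $p_s(y)=\mathbf P(\varphi(y+Z''/2)=s)$. Each $p_s$ is either identically zero, in which case we discard it, or positive and smooth. Its gradient is $2\,\mathbf E[Z''\mathbf 1\{\varphi(y+Z''/2)=s\}]$. Hence
$$\mathcal I(y):=\sum_s\frac{\nabla p_s\nabla p_s^\top}{p_s}=4\,\mathbf E[\chi\chi^\top],\qquad \chi=\mathbf E[Z''\mid\varphi(y+Z''/2)].$$
Jensen's inequality gives $\|\mathcal I\|\le4$. By (B3), $\operatorname{tr}\mathcal I\le8\sum_sp_s\log(1/p_s)\le8B$. Define $J(y)=\mathbf E\,\mathcal I(y+Z'/2)$, which obeys the same bounds.

We have $K_s(y)=\mathbf E\,p_s(y+Z'/2)$. Two applications of the Cauchy–Schwarz inequality give
$$h^2\big(K(y),K(y+\Delta)\big)\le\frac14\int_0^1\sum_s\frac{\langle\nabla K_s,\Delta\rangle^2}{K_s}(y+\theta\Delta)\,d\theta\le\frac14\int_0^1\mathbf E\big\langle\Delta,\mathcal I(y+\theta\Delta+Z'/2)\Delta\big\rangle\,d\theta .$$
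Consider the density of $\mathcal N(2\theta\Delta,I)$ relative to $\mathcal N(0,I)$. Under the shifted law, it exceeds $4$ with probability at most $Ce^{-c/|\Delta|^2}$. Change measure where the density is at most $4$, and use $\|\mathcal I\|\le4$ elsewhere. This gives the stated bound. $\square$

### Proof of Lemma 2

The two covariance matrices of a column are at least $I/2$. Their difference $\lambda(v_Sv_S^\top-v_{S'}v_{S'}^\top)$ has rank at most two and norm at most $2\lambda/\sqrt k$. After simultaneous diagonalization, $\Lambda$ is a product of at most $2b$ independent likelihood ratios of $\mathcal N(0,1+\epsilon)$ to $\mathcal N(0,1)$, each with $|\epsilon|\le C/\sqrt k$.

For $|\theta|\le L^3$ we have $|\theta\epsilon|\le CL^{-1/2}$. The $\theta$-th moment of one factor is
$$(1+\epsilon)^{-\theta/2}\Big(1-\frac{\theta\epsilon}{1+\epsilon}\Big)^{-1/2}\le\exp\{C(1+\theta^2)\epsilon^2\}.$$
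Since $b/k\le L^{-4}$, the moment bound follows. Markov's inequality with $\theta=\pm cL^3$ gives the tail bound under $\mathbf P_{S'}$. Under $\mathbf P_S$, use $\mathbf E_S\Lambda^\theta=\mathbf E_{S'}\Lambda^{\theta+1}$. $\square$

### Proof of Lemma 3

Put $S'=S\setminus i$ and condition on $\Pi_{j-1}$. The ratio $r=\rho_j/\rho_{j-1}$ equals $\mathbf E_{S'}[\Lambda\mid M_j]$, where $\Lambda$ is the likelihood ratio of $X_j$. Let
$$\psi(r)=r^{L+1}-1-(L+1)(r-1),$$
so that $\mathbf E_Sr^L=1+\mathbf E_{S'}\psi(r)$.

For $r\le1+2/L$, Taylor's formula gives $\psi(r)\le CL^2(\sqrt r-1)^2$. For larger $r$,
$$\psi(r)\le\psi_1(r):=Lr^{L+1}(r-1-1/L)_+ .$$
The function $\psi_1$ is nonnegative and convex on $[0,\infty)$. By the Jensen and Cauchy–Schwarz inequalities,
$$\mathbf E_{S'}\psi_1(r)\le\mathbf E_{S'}\psi_1(\Lambda)\le L\big(\mathbf E_{S'}\Lambda^{2L+4}\big)^{1/2}\,\mathbf P_{S'}(\Lambda>1+1/L)^{1/2}.$$
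By Lemma 2 this is negligible, and hence at most $1/m$. Therefore $\mathbf E_Sr^L\le\exp(CL^2h_j^2+1/m)$.

It follows that
$$\rho_j^L\exp\Big(-CL^2\sum_{u\le j}h_u^2-\frac jm\Big)$$
is a nonnegative $\mathbf P_S$-supermartingale starting at one. On the event in the lemma it reaches $e^{3L-C-1}$. The maximal inequality completes the proof. $\square$

### Proof of Lemma 4

Take $J=J(Y)$ from Lemma 1, acting on $\mathbb R^{n\times b}$. Write $Y_i\in\mathbb R^b$ for the $i$-th row of $Y$. Define positive semidefinite matrices $\Gamma=\Gamma(Y)$ of size $n\times n$ and $\Theta=\Theta(Y,S')$ of size $b\times b$ by
$$f^\top\Gamma f=\sum_{u=1}^b\langle fe_u^\top,J(fe_u^\top)\rangle,\qquad g^\top\Theta g=\langle v_{S'}g^\top,J(v_{S'}g^\top)\rangle .$$
Then $\operatorname{tr}\Gamma=\operatorname{tr}J\le8B$ and $\|\Gamma\|\le4b$. Put
$$\tilde q(Y,S')=v_{S'}^\top\Gamma v_{S'}=\operatorname{tr}\Theta\le4b,\qquad q(S')=\mathbf E_{S'}\,\tilde q(Y,S').$$

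*Step 1: the numbers $w$.* With the convention $0/0=0$, let
$$\tilde w(Y,S',i)=\frac{\Gamma_{ii}}k+\frac{(\Gamma v_{S'})_i^2}{\tilde q(Y,S')} .$$
Since $|\Gamma f|^2\le\|\Gamma\|\,f^\top\Gamma f$ and $kb\le n\le B$, we have
$$\tilde w\le8b,\qquad \sum_{i=1}^n\tilde w(Y,S',i)\le\frac{8B}k+4b\le\frac{12B}k.\tag{10}$$

Fix $Y$ and $S$. For $i\in S$ abbreviate $\tilde q_i=\tilde q(Y,S\setminus i)$ and $\tilde w_i=\tilde w(Y,S\setminus i,i)$. Let $\sigma=\sum_{i\in S}\tilde w_i$ and $Q=v_S^\top\Gamma v_S$. Then
$$\tilde q_i\le2Q+2\Gamma_{ii}/k\le2(Q+\sigma),$$
and
$$Q=\sum_{i\in S}\Big[\frac{\Gamma_{ii}}k+\frac{(\Gamma v_{S\setminus i})_i}{\sqrt k}\Big]\le\sigma+\frac1{\sqrt k}\sum_{i\in S}\sqrt{\tilde q_i\tilde w_i}\le\sigma+\sqrt{2(Q+\sigma)\sigma}.$$
The last root is at most $(Q+\sigma)/2+\sigma$. Thus $Q\le5\sigma$, and $\tilde q_i\le12\sigma$ for all $i\in S$. Using (5) twice,
$$q(S\setminus i)\le24\,\mathbf E_S\sigma+\text{negligible}\le48\sum_{i'\in S}\mathbf E_{S\setminus i'}\,\tilde w(Y,S\setminus i',i')+\text{negligible}.$$
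Set $w(S',i)=48\,\mathbf E_{S'}\tilde w(Y,S',i)+1/n$. Then (7) holds, and (10) gives the first bound in (6).

*Step 2: the numbers $z$.* Call $Y$ *regular* if every nonempty set $A$ of rows satisfies
$$\|Y_A\|^2\le C_1\big(b+L\,\mathrm{card}(A)\big).$$
For a suitable $C_1$, regularity fails with negligible probability under every $\mathbf P_S$. To see this, apply (B1) to the noise part with $u^2=2b+4L\,\mathrm{card}(A)$, and sum over $A$. The rank-one signal part has norm at most $C\sqrt b$, except with probability $e^{-cb}$.

Define
$$\tilde z(Y,S',i)=\big(Y_i^\top\Theta Y_i-C_1L\,\tilde q(Y,S')\big)_+\mathbf 1\{Y\text{ is regular}\}.$$
If the set $A=\{i:\tilde z(Y,S',i)>0\}$ is nonempty, then
$$\sum_{i=1}^n\tilde z=\operatorname{tr}(\Theta Y_A^\top Y_A)-C_1L\,\mathrm{card}(A)\operatorname{tr}\Theta\le C_1b\,\tilde q(Y,S').$$
So $z(S',i)=\mathbf E_{S'}\tilde z(Y,S',i)$ satisfies the second bound in (6). Also $\tilde z\le4C_1b^2\le n^2$.

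*Step 3: the coupling.* Fix $i\in S$, and put $S'=S\setminus i$, $\mu=\sqrt{\lambda/k}$ and $a=\sqrt\lambda\,v_{S'}$. Under $\mathbf P_S$, a column $y$ of $Y$ has covariance $I/2+(a+\mu e_i)(a+\mu e_i)^\top$. Subtract from it the vector
$$\frac{\mu\,y_i}{1/2+\mu^2}\,a .$$
This leaves $y_i$ unchanged. The other coordinates become independent of $y_i$, with covariance $I/2+aa^\top/(1+2\mu^2)$. Now rescale the $i$-th coordinate and the component along $a$, each by a factor $1+O(\mu^2)$, so that the covariance becomes exactly $I/2+aa^\top$.

Applied to every column, this produces a matrix $Y+\Delta$ whose law is that of $Y$ under $\mathbf P_{S'}$. Here
$$\Delta=-\gamma\,v_{S'}Y_i^\top+E,\qquad 0\le\gamma\le\frac{2\lambda}{\sqrt k}.$$
The remainder $E$ is a sum of two rank-one matrices. Each is $O(\mu^2)$ times the product of a unit vector and a row of $b$ independent centred Gaussians of bounded variance.

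Outside an event of negligible probability, $Y$ is regular and $|E|^2\le C\lambda^2b/k^2\le C\lambda^2/k$. In that case also $|\Delta|^2\le C\lambda^2b/k\le CL^{-4}$. Convexity of $h^2$ and Lemma 1 now give
$$h^2(S,i)\le\mathbf E_S\,h^2\big(K(Y),K(Y+\Delta)\big)\le2\gamma^2\,\mathbf E_S\big[Y_i^\top\Theta Y_i\,\mathbf 1\{Y\text{ is regular}\}\big]+\frac{C\lambda^2}k .$$
Negligible terms have been absorbed, since $\lambda^2/k\ge n^{-3}$. The expression in square brackets is at most $C_1L\,\tilde q(Y,S')+\tilde z(Y,S',i)$. Changing the measure to $\mathbf P_{S'}$ by (5) proves (8). $\square$

### Proof of Lemma 5

Let $P''$ use the $j$-th conditional law of $P$ as long as $\sum_{u\le j}h_u^2\le\kappa$, and that of $P'$ afterwards. The decision to switch depends only on earlier messages.

Put $\alpha_j=1-h_j^2/2$ before the switch and $\alpha_j=1$ afterwards. Then $\prod_j\alpha_j\ge1-\kappa/2$. By successive conditioning, $\sqrt{dP''/dP'}\big/\prod_j\alpha_j$ has $P'$-expectation one. Hence $h^2(P'',P')\le\kappa$, and $\mathrm{TV}(P'',P')\le\sqrt\kappa$. Moreover,
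$$\mathrm{TV}(P,P'')\le P''(\text{switch})\le P'(\text{switch})+\sqrt\kappa .$$
Markov's inequality bounds $P'(\text{switch})$ by $\kappa^{-1}\mathbf E_{P'}\sum_jh_j^2$. $\square$

### Proof of Lemma 6

Let $|v|_{(p)}$ be the $p$-th largest absolute entry of $v$. There are at most $L$ dyadic values $p\le k$, and $1\le\sum_pp\,|v|_{(p)}^2$. So for some dyadic $p$, at least $p$ entries satisfy
$$|v_i|\ge\vartheta:=(pL)^{-1/2}.$$
Call these entries large.

By Chernoff's bound and (B2), the following hold together with probability at least $1-n^{-10}$.

- Every random set has at most twice its expected size.
- For the above $p$, the set $A_\nu$ contains at least $\min(2\nu,p)$ large entries.
- Every computed average of length $N$ is within $C\sqrt{L/N}$ of its conditional mean.

Consider the run with this $p$. In the screening step, $y_i$ is within $\lambda\vartheta^2/4$ of $\lambda v_i^2$. The selected coordinate therefore has $|v_i|\ge\vartheta/2$.

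Suppose that $f$ is supported on $\nu$ coordinates with $|v_i|\ge\vartheta/2$, and that its signs agree with those of $v$ or with those of $-v$. Then $\alpha=|\langle f,v\rangle|\ge\vartheta\sqrt\nu/2$. The statistic (4) has mean $\lambda\langle f,v\rangle v_i$. By the choice of $N_\nu$, its error is at most $\lambda\alpha\vartheta/4$. The $2\nu$ retained entries thus have $|y_i|\ge3\lambda\alpha\vartheta/4$. So they satisfy $|v_i|\ge\vartheta/2$, and their signs are correct up to a common factor.

By induction, the run ends with $\langle f,v\rangle^2\ge p\vartheta^2/4=1/(4L)$. Validation estimates each $1+\lambda\langle f,v\rangle^2$ to within $\lambda/(16L)$. The vector finally kept therefore has $\langle f,v\rangle^2\ge1/(8L)$.

There are at most $L^2$ scans. Each uses at most
$$\Big(1+\frac{CL\nu n}{pD}\Big)\frac{CL^3p^2}{\lambda^2\nu}\le\frac{CL^4}{\lambda^2}\Big(k^2+\frac{kn}D\Big)$$
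observations, and validation costs less. Since $n/D\le1+CLn/B$, the total is as claimed. $\square$

## Appendix B. Gaussian concentration bounds

**(B1)** [23] If $G$ is a $p\times p'$ matrix of independent standard Gaussians, then for $u\ge0$,
$$\mathbf P\big(\|G\|>\sqrt p+\sqrt{p'}+u\big)\le e^{-u^2/2}.$$

**(B2)** Let $(g,g')$ be a centred Gaussian pair with variances at most $1+\lambda_0$. The average of $N\ge L$ independent copies of $gg'$ is within $C\sqrt{L/N}$ of its mean, with probability at least $1-n^{-20}$. This is Bernstein's inequality for subexponential variables [24].

**(B3)** If $Z$ is a standard Gaussian vector and $\mathcal E$ is an event of positive probability, then $\chi=\mathbf E[Z\mid\mathcal E]$ satisfies $|\chi|^2\le2\log(1/\mathbf P(\mathcal E))$. Indeed,
$$e^{|\chi|^2}\le\mathbf E\big[e^{\langle\chi,Z\rangle}\mid\mathcal E\big]\le e^{|\chi|^2/2}/\mathbf P(\mathcal E).$$
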